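\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal V}
\newcommand{\St}{\mathcal S}
\newcommand{\LL}{\mathbb L}
\newcommand{\VV}{\mathbb V}
\newcommand{\DD}{\mathbb D}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\crev}{\mathsf{CmlRev}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Optimal Monotone Server Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single server sells non-preemptive time to a stream of i.i.d.\ jobs by posting price menus. Boodaghians, Fusco, Leonardi, Mansour and Mehta proved that, under an assumption on the job distribution, some revenue-optimal policy is monotone in the job length, hence truthful, and can be computed efficiently. We give a short, self-contained proof with the same running times and error bounds. The best monotone menu is a longest path in a grid, and one telescoping sum then covers finite horizons, discounting and continuous values. Against strategic jobs the proof needs no distributional assumption. The assumption enters only in a brief exchange argument, which shows that a seller who could verify lengths would earn no more. The same sum gives guarantees in retrospect for prices learned from samples.
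\end{abstract}

\section{Introduction}

Posted prices are the simplest way to sell computing time: the provider publishes a menu, and each customer takes an entry or leaves. When capacity is limited, the menu has two tasks. It must charge for the future sales that a long job displaces, and it must not tempt a short job to book more time than it needs.

Boodaghians, Fusco, Leonardi, Mansour and Mehta~\cite{BFLMM} study this problem for one server and i.i.d.\ jobs, each with a private length, value and maximum delay. Their main theorem \cite[Theorem~5]{BFLMM} gives, under a hazard-rate condition, an efficiently computable optimal policy whose prices are non-decreasing in the length. There are exponentially many such menus, so they solve a relaxation in which the seller sees each length, and then prove that its solution is monotone.

\paragraph{Question.} Can one optimize over truthful menus directly, and so obtain the theorem without solving the relaxation?

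\medskip
One can, by two observations. First, the profit of a monotone menu is a sum with one term per length, so the best monotone menu is a longest path. Second, the opportunity cost of a sale is itself monotone in the length. Raising all prices to at least cost therefore keeps a menu monotone and removes every unprofitable sale. After that, additional buyers never hurt the seller. This one fact explains why an emptier server is worth more, why prices can be rounded, and why revenue concentrates.

\subsection{Summary of Results}

\begin{enumerate}
\item We prove all parts of \cite[Theorem~5]{BFLMM} from three short lemmas about a single time step (Theorem~\ref{thm:main}). Several components of the original proof are no longer needed: the auxiliary Markov decision process (MDP) and its equivalence lemma, the quantile-matching argument for the value function, the limit of improving policies for the infinite horizon, and the separate induction for rounding. We invoke no theorem about MDPs.

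\item For the posted-price problem itself, where jobs choose their lengths strategically, the theorem holds for \emph{every} job distribution, and two of the three lemmas suffice. The third shows that, under the assumption of~\cite{BFLMM}, the same policy also matches the relaxation.

\item As a by-product we obtain the learning guarantees of \cite[Theorems~9 and~10]{BFLMM} for accuracy $\varepsilon\le1$, again for every distribution (Theorem~\ref{thm:samples}). Some upper bound on $\varepsilon$ is necessary. Dropping the assumption is useful here, since an empirical distribution can violate it even when the true one satisfies it.
\end{enumerate}

\subsection{Related Work}

The model, the theorem and the sampling experiment are due to~\cite{BFLMM}, and we know of no proof of the theorem by other authors. Statement numbers and comparisons refer to the arXiv version of that paper. Dizdar, Gershkov and Moldovanu~\cite{DGM} treat the dynamic knapsack problem in a similar way: they solve it for observable sizes and then give conditions for the solution to be implementable. Kash, Key and Suksompong~\cite{KKS} bound the loss from charging a single rate for all job lengths.

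The tools we use are standard. Ordered price vectors, and dynamic programs over them, are familiar from static pricing; see price ladders~\cite{RVG}, knapsack auctions~\cite{AH} and the FedEx problem~\cite{FGKK}. Comparing a price with an opportunity cost is the bid-price idea of revenue management~\cite{TvR}, and our telescoping sum is the usual verification argument of dynamic programming~\cite{Put}. The first claim of Lemma~\ref{lem:B} is the counterpart, for monotone menus, of \cite[Lemma~3]{BFLMM}. Lemma~\ref{lem:exchange} recasts \cite[Lemma~4]{BFLMM} as an exchange argument of the kind used in monotone comparative statics~\cite{MS}. Our contribution is to combine the longest path with the floor at opportunity cost, and to derive all the results from that one construction.

\subsection{Structure of the Paper}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the entire proof of the main theorem. Section~\ref{sec:samples} treats learning from samples, with details in the appendices, and Section~\ref{sec:conclusion} concludes.

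\section{Model}\label{sec:model}

\paragraph{Notation.}
One job $(L,V,D)$ arrives at each time $t=0,1,\dots$, drawn independently from a distribution $Q$. Its length $L$ lies in $\{1,\dots,\LL\}$, its maximum delay $D$ lies in $\{0,\dots,\DD\}$, and its value $V$ has closed support $\V\subseteq[0,\VV]$. Put $\KK=\max\{\DD+\LL,|\V|\}$ if $\V$ is finite, and $\KK=\DD+\LL$ otherwise. Write $z^+=\max\{z,0\}$ and
\[
q_s(\ell,p)=\mathbb P[L=\ell,\ V\ge p,\ D\ge s].
\]
For finite $\V$, suffix sums tabulate $q$ in time $O(\KK^3)$. For continuous values, an evaluation of $q$ counts as one operation, as it does in the bounds of~\cite{BFLMM}.

\paragraph{Price Menus.}
The \emph{state} $S_t\in\St=\{0,\dots,\DD+\LL\}$ is the wait until the server is free, and $S_0=0$. In state $s$ the seller posts a menu $x\in\R^{\LL}$. The job selects the cheapest length $k\ge L$, taking the shortest in a tie, and buys it if $x_k\le V$ and $D\ge s$. A sale earns $\rev_t=x_k$ and leads to state $s+k-1$. Otherwise $\rev_t=0$ and the next state is $(s-1)^+$.

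A menu is \emph{monotone} if $x_1\le\dots\le x_\LL$. In that case $k=L$, so the menu is truthful. In the relaxation with \emph{verified lengths}, the job must take $k=L$ whatever the menu. The two models agree on monotone menus.

\paragraph{Revenue Objective.}
A \emph{policy} $\pi$ chooses each menu from the past, possibly at random, and is monotone if all its menus are. The goal is to maximize the expectation of
\[
\crev(\pi)=\sum_{0\le t<T}\gamma^t\,\rev_t .
\]
In the \emph{finite horizon}, $T<\infty$ and $\gamma=1$. In the \emph{infinite horizon}, $T=\infty$ and $0<\gamma<1$. We put $H=\sum_{t<T}\gamma^t$, which is $T$ or $1/(1-\gamma)$.

\section{Bayes-optimal Monotone Strategies}\label{sec:main}

We first analyze a single time step, given a valuation of the next state. The theorem follows by summing over time.

\subsection{Opportunity Costs}

A \emph{potential} is a non-increasing function $W:\St\to\R$; an argument outside $\St$ is read as the nearest state. Fix a potential $W$ and a state $s$. The \emph{cost} of length $\ell$ is
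\[
c_\ell=\gamma W(s-1)-\gamma W(s+\ell-1),\qquad\text{so that}\qquad 0\le c_1\le\dots\le c_\LL .
\]
The \emph{gain} $g$ of the step is $x_k-c_k$ if length $k$ is sold, and $0$ if nothing is sold. In both cases, when $S_t=s$,
\begin{equation}\label{eq:step}
\rev_t+\gamma W(S_{t+1})=\gamma W(s-1)+g .
\end{equation}

We search over a set $P$ of prices. Either $P=\V$ and $\eta=0$, or $P$ consists of the multiples of some $\eta>0$ in $[0,\VV]$. Either way, $P$ is compact and meets $[v-\eta,v]$ for every $v\in\V$. Define
\begin{gather*}
f_\ell(p)=q_s(\ell,p)\,(p-c_\ell)^+,\qquad
G(s)=\max_{p_1\le\dots\le p_\LL\text{ in }P}\ \sum_\ell f_\ell(p_\ell),\\
BW(s)=\gamma W(s-1)+G(s).
\end{gather*}
The maximum is attained even for infinite $P$: the function $q_s(\ell,\cdot)$ is non-increasing and left-continuous, so $f_\ell$ is upper semicontinuous.

Given a maximizer $p$, the \emph{greedy menu} is
\[
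x_\ell=\max\{p_\ell,\,c_\ell\}.
\]
It is monotone because $p$ and $c$ are. A sale at cost has gain zero, so the greedy menu has
\begin{equation}\label{eq:greedy}
g=\mathbf 1[V\ge p_L,\ D\ge s]\,(p_L-c_L)^+,\qquad\text{and hence}\qquad \E[g]=G(s).
\end{equation}

\subsection{Solving for the Best Menu}

\begin{lemma}\label{lem:B}
The map $B$ sends potentials to potentials, preserves the pointwise order, and satisfies $B(W+z)=BW+\gamma z$ for constants $z$. If $P$ is finite, then $BW$ and the greedy menus of all states can be computed in time $O(\KK^2|P|)$.
\end{lemma}

\begin{proof}
Put $a=\gamma W(s-1)$, $b_\ell=\gamma W(s+\ell-1)$ and $r_\ell=q_s(\ell,p_\ell)$. Then $BW(s)$ is the maximum over monotone $p$ of
\[
a+\sum_\ell r_\ell\,(p_\ell+b_\ell-a)^+ .
\]
This expression is non-decreasing in each $r_\ell$ and $b_\ell$, and also in $a$ because $\sum_\ell r_\ell\le1$. So $B$ preserves order. For fixed $p$, all of $a,b_\ell,r_\ell$ are non-increasing in $s$, so $BW$ is a potential. Adding $z$ to $W$ adds $\gamma z$ to the expression.

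For $u\in P$, let $M_\ell(u)$ be the maximum of $f_1(p_1)+\dots+f_\ell(p_\ell)$ over $p_1\le\dots\le p_\ell\le u$ in $P$. It obeys the longest-path recursion
\[
M_0=0,\qquad M_\ell(u)=\max\{M_\ell(u^-),\ M_{\ell-1}(u)+f_\ell(u)\},
\]
where $u^-$ precedes $u$ in $P$, and the first option is omitted at $u=\min P$. This gives $G(s)=M_\LL(\max P)$, and a maximizer by backtracking, in time $O(\LL|P|)$ per state.
\end{proof}

No other menu, monotone or not, gains more than the greedy menu, except through rounding.

\begin{lemma}\label{lem:upper}
Against strategic jobs, every menu $x\in\R^\LL$ has $\E[g^+]\le G(s)+\eta$.
\end{lemma}

\begin{proof}
A job of length $\ell$ faces the price $y_\ell=\min_{k\ge\ell}x_k$. Let $p_\ell$ be the least point of $P$ that is at least $y_\ell-\eta$, or $\max P$ if there is none. If the job buys, then $D\ge s$ and $y_L\le V$. Since $P$ meets $[V-\eta,V]$, it follows that $y_L-\eta\le p_L\le V$. The length bought is at least $L$, so $g\le y_L-c_L\le\eta+p_L-c_L$. Therefore
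\begin{equation}\label{eq:upper}
\E[g^+]\le\eta+\sum_\ell f_\ell(p_\ell).
\end{equation}
As $y$ is monotone, so is $p$, and the sum is at most $G(s)$.
\end{proof}

\subsection{Comparison with Verified Lengths}

The two lemmas above suffice for strategic jobs. The policy of~\cite{BFLMM} is also optimal when lengths are verified, and this stronger conclusion does require a hypothesis. For example, let $T=1$ and let $(L,V)$ be $(1,2)$ or $(2,1)$ with equal probability. Verification then raises the optimal revenue from $1$ to $3/2$.

\paragraph{Assumption 1 \cite{BFLMM}.} \emph{For all states $s$ and all $0\le u<w$, the ratio $q_s(\ell,w)/q_s(\ell,u)$ is non-decreasing over the lengths $\ell$ for which it is defined.}

\medskip
The probabilities in~\cite{BFLMM} are conditioned on $L=\ell$, which does not change the ratio.

\begin{lemma}\label{lem:exchange}
Under Assumption 1, $G(s)=\sum_\ell\max_P f_\ell$, and Lemma~\ref{lem:upper} also holds with verified lengths.
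\end{lemma}

\begin{proof}
For $k<\ell$ and $u<w$ in $P$,
\[
q_s(k,w)\,q_s(\ell,u)\le q_s(k,u)\,q_s(\ell,w),\qquad
(w-c_k)^+(u-c_\ell)^+\le(u-c_k)^+(w-c_\ell)^+ .
\]
Each inequality is trivial if its left side is zero. Otherwise the first is the assumption, and the second reduces to $(w-u)(c_\ell-c_k)\ge0$. Multiplying them gives $f_k(w)f_\ell(u)\le f_k(u)f_\ell(w)$. So $f_k(w)>f_k(u)$ implies $f_\ell(w)\ge f_\ell(u)$.

Let $m_\ell$ be the least maximizer of $f_\ell$ on $P$. If $k<\ell$ and $m_k>m_\ell$, then $f_k(m_k)>f_k(m_\ell)$, so $m_k$ maximizes $f_\ell$ too. Hence the monotone vector $(\max_{k\le\ell}m_k)_\ell$ maximizes every term at once, proving the first claim. With verified lengths, \eqref{eq:upper} holds by the same argument with $y=x$, and the first claim bounds its sum by $G(s)$.
\end{proof}

\subsection{Optimality of the Greedy Policy}

A \emph{competitor} is any policy facing strategic jobs or, if Assumption 1 holds, any policy with verified lengths. Optimality and approximation below refer to expected revenue, measured against all competitors. The theorem thus contains \cite[Theorem~5]{BFLMM} under either meaning of ``optimal''.

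\begin{theorem}\label{thm:main}
For every $Q$, and in both horizons, there is an optimal policy that is monotone, deterministic, and depends only on the time and the state. Moreover, a policy of this form can be computed with the following guarantees.
\begin{enumerate}
\item Finite horizon, finite $\V$: it is exactly optimal, and takes time $O(T\KK^3)$.
\item Infinite horizon, finite $\V$, any $\varepsilon>0$: it is time-independent, has additive error at most $\varepsilon$, and takes time
\[
O\Big(\KK^3\log_\gamma\tfrac{\varepsilon(1-\gamma)}{\VV}\Big)\le O\Big(\tfrac{\KK^3}{1-\gamma}\ln\tfrac{\VV}{\varepsilon(1-\gamma)}\Big).
\]
\item Finite horizon, continuous values, any $\eta>0$: it has additive error at most $\eta T$, and takes time $O(T\KK^2\VV/\eta)$.
\end{enumerate}
\end{theorem}

\noindent As usual, the logarithms and $\VV/\eta$ are read as at least $1$ in the running times.

\begin{proof}
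In the finite horizon let $W_t=B^{T-t}0$. In the infinite horizon let $W_t=B^j0$ for all $t$, where $j\ge0$ is the least integer with $\gamma^j\VV\le\varepsilon(1-\gamma)$. These are potentials by Lemma~\ref{lem:B}. Let $\pi^*$ post, at time $t$, the greedy menu for $W_{t+1}$ and $S_t$.

Run any policy $\pi$, and let $g_t$ and $G_t$ be the gain and the value of $G$ for $W_{t+1}$ and $S_t$. Equation~\eqref{eq:step} reads $\rev_t=g_t-G_t+BW_{t+1}(S_t)-\gamma W_{t+1}(S_{t+1})$. Multiply by $\gamma^t$ and sum. Since $W_T=0$, or $\gamma^tW_t\to0$, we get
\begin{equation}\label{eq:sum}
\crev(\pi)=W_0(0)+\sum_{t<T}\gamma^t(g_t-G_t)+\rho,
\qquad \rho=\sum_{t<T}\gamma^t\,(BW_{t+1}-W_t)(S_t).
\end{equation}
In the finite horizon $\rho=0$. In the infinite horizon, applying $B^j$ to $0\le B0\le\VV$ gives, by Lemma~\ref{lem:B},
\begin{equation}\label{eq:iterate}
0\le B^{j+1}0-B^j0\le\gamma^j\VV ,
\end{equation}
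so $0\le\rho\le\varepsilon$.

Each job is independent of the past and of the menu it is shown. So $\E[g_t-G_t]=0$ for $\pi^*$ by~\eqref{eq:greedy}, while $\E[g_t-G_t]\le\eta$ for every competitor by Lemmas~\ref{lem:upper} and~\ref{lem:exchange}. By~\eqref{eq:sum}, $\pi^*$ earns at least $W_0(0)$ in expectation. A competitor earns at most $W_0(0)+\eta H$, plus $\varepsilon$ in the infinite horizon.

Computing $\pi^*$ takes $T$ or $j+1$ applications of $B$, each in time $O(\KK^2|P|)$. Taking $P=\V$ gives parts 1 and 2, using $\ln(1/\gamma)\ge1-\gamma$. Taking the multiples of $\eta$ gives part 3.

For existence take $P=\V$, finite or not, so that $\eta=0$. This settles the finite horizon. In the infinite horizon, \eqref{eq:iterate} holds for all $j$, so $B^j0$ converges to a potential $W$. The order and shift properties in Lemma~\ref{lem:B} make $B$ Lipschitz in the maximum norm, so $BW=W$. With $W_t=W$ we have $\rho=0$, and $\pi^*$ is exactly optimal.
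\end{proof}

\section{Robustness of Pricing with Estimated Distributions}\label{sec:samples}

Identity~\eqref{eq:sum} holds for each sequence of jobs, so it also controls realized revenue. In this section $P$ is finite, $0<\delta<1$, and two policies are always compared on the same jobs. Let $H_2=\sum_{t<T}\gamma^{2t}$, which is $T$ or $1/(1-\gamma^2)$. Let $N=\max\{\DD+\LL,|P|\}$. This equals $\KK$ when $P=\V$; for continuous values it counts grid prices in place of values.

\subsection{Pricing from an Estimate}

Call a table $\hat q$ a \emph{$\beta$-estimate} if it is non-increasing in $s$ and $0\le\hat q\le q\le\hat q+\beta$ at all states, lengths and prices in $P$. It need not come from a distribution. Let $\hat\pi$ be the policy computed in Theorem~\ref{thm:main} with $\hat q$ in place of $q$.

\begin{lemma}\label{lem:robust}
If $\hat q$ is a $\beta$-estimate, then $\hat\pi$ is monotone, and for each competitor $\pi$, with probability at least $1-\delta/2$,
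\[
\crev(\pi)-\crev(\hat\pi)\le\VV\sqrt{2H_2\ln(2/\delta)}+(\LL\VV\beta+\eta)H+\varepsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:learn}
From the purchase decisions of $n\ge N^2$ jobs one can compute, in time $O(n\LL)$, a table which with probability at least $1-\delta/2$ is a $\beta$-estimate for $\beta=N\sqrt{12\ln(8N/\delta)/n}$.
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Performance of the Learned Policy}

\begin{theorem}\label{thm:samples}
Let $Q$ be arbitrary, $0<\varepsilon\le1$, and $n\ge24HN^4\ln(8N/\delta)/\varepsilon^2$. From $n$ observed jobs one can compute a monotone policy $\hat\pi$ such that for each competitor $\pi$, with probability at least $1-\delta$,
\[
\crev(\hat\pi)\ge\crev(\pi)-2\VV\sqrt{2H_2\ln(2/\delta)}-\eta H-\varepsilon .
\]
The time is $O(J\KK^2|P|+n\LL)$, where $J=T$ in the finite horizon and $J=1+\big(\log_\gamma\frac{\varepsilon(1-\gamma)}{\VV}\big)^+$ in the infinite horizon.
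\end{theorem}

\begin{proof}
Lemma~\ref{lem:learn} gives $\beta\le\varepsilon/(N\sqrt{2H})$. Since $H/2\le H_2$ and $2\ln(2/\delta)\ge1$,
\[
\LL\VV\beta H\le\varepsilon\VV\sqrt{H/2}\le\VV\sqrt{2H_2\ln(2/\delta)} .
\]
Now apply Lemma~\ref{lem:robust} and a union bound. To keep $\hat\pi$ monotone even when the estimation fails, replace each menu by its running maximum. This changes nothing when the estimation succeeds.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

Truthfulness in server pricing can be imposed as a constraint at no cost in running time. The seller finds the best monotone prices by a longest path and raises them to opportunity cost. A distributional assumption is needed only to match a seller who can verify lengths.

\paragraph{Future Work.} The argument relies on the options in a menu forming a chain. It would be interesting to know which partial orders, such as those arising from several resources, admit an equally efficient solution.

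\appendix

\section{Detailed Proofs for Section~\ref{sec:samples}}\label{app:proofs}

We use the Azuma--Hoeffding inequality~\cite{Hoe,Azu} in the following form. Let $(Z_t)$ be an adapted sequence, with $Z_t$ in a fixed interval of length $d_t$ and $\sum_td_t<\infty$. Write $\E_t$ for expectation given the past before step $t$. Then, for $0<\lambda<1$,
\[
\mathbb P\Big[\textstyle\sum_t(Z_t-\E_tZ_t)>\sqrt{\tfrac12\ln(1/\lambda)\sum_td_t^2}\,\Big]\le\lambda .
\]
The case of infinite sums follows from the finite case by taking limits.

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Lemma~\ref{lem:B}, identity~\eqref{eq:sum} and the bound $0\le\rho\le\varepsilon$ use only that $q$ is non-negative, non-increasing in $s$, and satisfies $\sum_\ell q_s(\ell,p_\ell)\le1$. The table $\hat q$ has these properties. So the computed functions are potentials, $\hat\pi$ is monotone, and \eqref{eq:sum} holds for every policy with $G_t$ replaced by its estimate $\hat G_t$.

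Measure the gains $g_t$ of $\pi$ and $\hat g_t$ of $\hat\pi$ with the computed potentials. Along the run of $\hat\pi$ we have $\E_t\hat g_t\ge\hat G_t$, by the first formula in~\eqref{eq:greedy} and $q\ge\hat q$. Lemmas~\ref{lem:upper} and~\ref{lem:exchange} apply to any potential, so along the run of $\pi$ we have
\[
\E_tg_t^+\le G_t+\eta\le\hat G_t+\LL\VV\beta+\eta .
\]
Subtract the two instances of~\eqref{eq:sum} and put $Z_t=\gamma^t(g_t^+-\hat g_t)$. This gives
\[
\crev(\pi)-\crev(\hat\pi)\le\varepsilon+(\LL\VV\beta+\eta)H+\sum_{t<T}(Z_t-\E_tZ_t).
\]
Both $g_t^+$ and $\hat g_t$ lie in $[0,\VV]$. Apply Azuma--Hoeffding with $d_t=2\gamma^t\VV$ and $\lambda=\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
There are at most $N^2$ pairs $(s,p)$ with $0\le s\le\DD$ and $p\in P$. For each pair, as in~\cite{BFLMM}, announce delay $s$ and the constant menu $p$ to $m=\lfloor n/N^2\rfloor\ge n/(2N^2)$ jobs. Taking the pairs in increasing order of $s$, the server can honor the next offer within $\LL$ steps, so this takes time $O(n\LL)$.

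Let $F_s(\ell,p)$ be the fraction of these $m$ jobs that buy length $\ell$. Its mean is $q_s(\ell,p)$. Put $\alpha=\sqrt{\ln(4N^3/\delta)/(2m)}$. By the inequality above and a union bound, all of the at most $N^3$ fractions are within $\alpha$ of their means with probability at least $1-\delta/2$. Set
\[
\hat q_s(\ell,p)=\max_{s\le s'\le\DD}\big(F_{s'}(\ell,p)-\alpha\big)^+\quad(s\le\DD),\qquad \hat q_s=0\quad(s>\DD).
\]
This table is non-increasing in $s$ and takes time $O(N^2\LL)$ to compute. Since $q$ is also non-increasing in $s$, on the event above we have $0\le\hat q\le q\le\hat q+2\alpha$. Finally, $\ln(4N^3/\delta)\le3\ln(8N/\delta)$ gives $2\alpha\le\beta$.
\end{proof}

\section{The Range of the Accuracy Parameter}

Theorem~9 of~\cite{BFLMM} is stated for all $\varepsilon>0$, but a guarantee of that form needs an upper bound on $\varepsilon$. Let $L=1$ and $D=0$. Let $V=\VV$ with probability $\theta\in\{1/4,3/4\}$, and $V=\VV/2$ otherwise. Take $\delta=1/10$, take $\varepsilon$ so large that $n=1$ is allowed, and take $\VV\ge\varepsilon$. The guarantee would then be a loss of $O(\VV\sqrt T)$.

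For either $\theta$, the one sampled job has value $\VV$ with probability at least $1/4$. Given this event, the learned policy has the same law for both values of $\theta$. It depends only on the time and the state, so it is a sequence of $T$ prices. Relative to the best constant price, a price at most $\VV/2$ loses at least $\VV/4$ in expectation when $\theta=3/4$, and a higher price loses at least $\VV/4$ when $\theta=1/4$. Every sequence therefore has expected loss at least $\VV T/8$ for one of the two values. By Hoeffding's inequality, for some $\theta$ the realized loss is $\Omega(\VV T)$ with probability at least $1/8-o(1)$. This exceeds $\delta$ for large $T$.

\end{document}
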